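# On cutter mappings and mappings of type (P) with nonsummable evaluation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ibaraki and Saejung (J. Inequal. Appl. 2023:92) showed that the shrinking projection method tolerates nonsummable errors in its projections equally well for mappings of type (P) and for the larger class of cutter mappings of type (P). We ask what happens when the errors occur in the values of the mapping. Suppose that each value is known up to an error $\eta$ and that a fixed point lies within distance $R\ge\eta$ of the initial point. Consider the smallest residual that a deterministic method can guarantee at its best iterate. In every infinite-dimensional, smooth, and uniformly convex Banach space, we prove that it tends to exactly $\eta$ for mappings of type (P) as the number of evaluations grows. For cutter mappings of type (P) it never falls below $\sqrt{R\eta}/6$, and we find the order of its limit in infinite-dimensional $L_p$ spaces, $1<p<\infty$. The value $\eta$ is approached by an explicit averaging iteration of fractional order $\alpha$. For a firmly nonexpansive mapping on a Hilbert space and each fixed $\alpha\in(0,1)$, the root mean square of its residuals at steps $N,\dots,2N-1$ is $O(\eta+RN^{-\alpha})$.

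**Mathematics Subject Classification:** 47H09; 47H05; 47J26

**Keywords:** Fixed point; Cutter type mapping; Mapping of type (P); Nonsummable errors; Fractional difference; Maximal monotone operator

## 1 Introduction

The errors made in running an iterative method need not tend to zero. Kimura [13] observed that the shrinking projection method of Takahashi et al. [22] still produces small residuals $\|x_n-Tx_n\|$ when its projections are computed with such errors. Ibaraki and Kimura [11] treated mappings of type (P), and Ibaraki and Saejung [12] extended the same estimate to cutter mappings of type (P). See also [10] for the related method with allowable ranges. The schemes in [11–13] use the exact value of $Tx_n$. However, if $T$ is a resolvent, then this value is itself the output of a numerical procedure. We ask how small a residual can be guaranteed when the values of $T$ are inexact, and whether the two classes of mappings still behave alike.

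Let $E$ be a smooth real Banach space with normalized duality mapping $J:E\to E^*$, and let $C\subset E$. A mapping $T:C\to E$ is

- *of type (P)* [2] if $\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle\ge0$ for all $x,y\in C$;
- a *cutter mapping of type (P)* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|x-Tx\|^2\le\langle x-q,J(x-Tx)\rangle$ for all $x\in C$ and $q\in\operatorname{Fix}(T)$.

A mapping of type (P) with a fixed point is a cutter mapping of type (P). In a Hilbert space, the mappings of type (P) are the firmly nonexpansive mappings, and the types (Q) and (R) of [12] coincide with type (P).

### 1.1 Evaluation errors

Fix $u\in E$ and $0<\eta\le R$. A *method* is a deterministic rule that chooses points $x_0,x_1,\dots$ in turn. After choosing $x_n$, it receives some $y_n$ with $\|y_n-Tx_n\|\le\eta$. It may use $u$, $R$, $\eta$, and all earlier answers in any way. For a class $\mathcal K$ of mappings of $E$ into itself, put

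$$\operatorname{res}(\mathcal K):=\inf_{N\ge1}\ \inf_{\text{methods}}\ \sup\ \min_{0\le n<N}\|x_n-Tx_n\|.$$

The supremum is over all $T\in\mathcal K$ having a fixed point $q$ with $\|u-q\|\le R$ and over all admissible answers.

Let $\mathcal P$ be the class of mappings of type (P), and let $\mathcal C$ be the class of cutter mappings of type (P). For infinite-dimensional, smooth, and uniformly convex $E$, we prove that

$$\operatorname{res}(\mathcal P)=\eta\qquad\text{and}\qquad\operatorname{res}(\mathcal C)\ge\tfrac16\sqrt{R\eta}.$$

The main point is the upper bound for $\mathcal P$. It says that the errors need not be amplified at all, however far away the fixed points are.

### 1.2 Related results

The classical theory requires summable evaluation errors [20], and the residual rates in [3, 15] require decaying ones. For persistent errors in a Hilbert space, the usual Fejér argument gives a bound of order $\sqrt\eta$ on bounded sets (see, for example, [21]). For the Picard iteration this order cannot be improved; see Remark 11.

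A bound of order $\eta$ is well known for proximal mappings of convex functions on a Hilbert space. It comes from the descent of the Moreau envelope, which has no counterpart for general monotone operators. Recursive regularization [1, 4], developed for stochastic errors in Euclidean spaces, does apply to monotone operators, but its analysis collects an error term at each of logarithmically many scales. We know of no earlier dimension-free bound of order $\eta$, independent of $R$, even for firmly nonexpansive mappings.

Our iteration is a mean value iteration in the sense of Mann [17], with an anchor as in Halpern [8]. Its weights are the Grünwald–Letnikov weights of discrete fractional calculus [16]; related discretizations are used for fractional gradient flows in [14]. The idea of testing the recursion against a diagonally dominant matrix comes from the multiplier method of Zames and Falb [24]. Frequency conditions such as the one behind Lemma 6(a) are classical for Volterra equations [7].

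## 2 Preliminaries

**Lemma 1** ([23]) *Suppose that $Y$ is a uniformly convex Banach space and $r>0$. Then there is a continuous, strictly increasing, and convex function $g_r:[0,2r]\to[0,\infty)$ with $g_r(0)=0$ such that*

$$\left\|\tfrac12(x+y)\right\|^2\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac14g_r(\|x-y\|)\quad\text{whenever }\|x\|,\|y\|\le r.$$

For real $s$, put $b_0(s):=1$ and

$$b_n(s):=\prod_{k=1}^n\Big(1-\frac sk\Big),\qquad w_n(s):=b_{n-1}(s)-b_n(s)=\frac sn\,b_{n-1}(s)\qquad(n\ge1).$$

The binomial series gives $(1-z)^{s-1}=\sum_{n\ge0}b_n(s)z^n$ and $(1-z)^s=1-\sum_{n\ge1}w_n(s)z^n$.

**Lemma 2** *Suppose that $0<s<1$. Then $\{b_n(s)\}$ and $\{w_n(s)\}$ are positive and decreasing, $b_n(s)+\sum_{j=1}^nw_j(s)=1$, and*

$$(1-s)(n+1)^{-s}\le b_n(s)\le(n+1)^{-s},\qquad w_n(s)\le sn^{-1-s}.$$

*Proof* The first assertions follow from the definitions. For the upper bounds, use $1-s/k\le e^{-s/k}$ and $\sum_{k\le n}1/k\ge\log(n+1)$. For the lower bound, use $1-s/k\ge(1-1/k)^s$ for $k\ge2$. □

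Let $\ell_2^N(E)$ be the space of sequences $v=(v_0,\dots,v_{N-1})$ in $E$ with the norm $\|v\|_2:=(\sum_n\|v_n\|^2)^{1/2}$. Real $N\times N$ matrices act on it in the natural way. Let $H_N$ be the matrix with zero diagonal and off-diagonal entries $1/(i-j)$, and let $h_N(E)$ be its norm on $\ell_2^N(E)$.

If $E$ is a UMD space, for instance $L_p$ with $1<p<\infty$, then the discrete Hilbert transform is bounded on $\ell_2(\mathbb Z;E)$, so $\sup_Nh_N(E)<\infty$ (see [9, Chap. 5]). The next fact belongs to the known theory of superreflexive spaces (cf. [19]). We include a proof.

**Lemma 3** *If $E$ is uniformly convex, then $\lim_Nh_N(E)/\log N=0$.*

*Proof* The space $Y:=\ell_2(\mathbb Z;E)$ is uniformly convex [5]. Let $g_1$ be its function from Lemma 1, and let $\sigma$ be the right shift on $Y$. Fix $f\in Y$ with $\|f\|\le1$, and put

$$A_n:=\frac1n\sum_{m=0}^{n-1}\sigma^m,\qquad\varphi_n:=\|A_nf\|^2,\qquad\Delta_n:=\|(I-\sigma^n)A_nf\|.$$

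Since $A_{2n}=\frac12(I+\sigma^n)A_n$, we have $g_1(\Delta_n)\le4(\varphi_n-\varphi_{2n})$. Since $\|A_{n+1}-A_n\|\le2/(n+1)$, we also have

$$\frac{\varphi_{2n}}n\ge\frac{\varphi_{2n}}{2n}+\frac{\varphi_{2n+1}}{2n+1}-\frac4{(2n+1)^2}.$$

Summing these inequalities gives $\sum_{n=1}^Ng_1(\Delta_n)/n\le4(\varphi_1+1)\le8$. With $L_N:=\sum_{n=1}^N1/n$, Jensen's inequality yields

$$g_1\Big(\frac1{L_N}\sum_{n=1}^N\frac{\Delta_n}n\Big)\le\frac8{L_N}.$$

Thus $\sum_{n=1}^N\Delta_n/n=o(\log N)$, uniformly in $f$.

The matrix $H_N$ is a compression of $\sum_{m=1}^N(\sigma^m-\sigma^{-m})/m$. By summation by parts, this operator equals

$$\sum_{n=1}^N\frac{(\sigma-\sigma^{-n})A_n}{n+1}+\frac N{N+1}(\sigma-\sigma^{-N})A_N.$$

As $\|(\sigma-\sigma^{-n})A_nf\|\le\Delta_n+2/n$, its value at $f$ has norm at most $4+\sum_{n=1}^N\Delta_n/n$. □

**Lemma 4** *Suppose that $E$ is smooth and $q\in E$. Suppose that $x_1,\dots,x_k$ are distinct points and that $0<\|v_i\|^2\le\langle x_i-q,Jv_i\rangle$ for each $i$. Then there is a continuous cutter mapping $T:E\to E$ of type (P) such that $\operatorname{Fix}(T)=\{q\}$ and $x_i-Tx_i=v_i$ for each $i$.*

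*Proof* Choose disjoint closed balls centered at the points $x_i$ such that $\langle x-q,Jv_i\rangle>0$ on the $i$th ball. Choose continuous functions $\theta_i:E\to[0,1]$ supported in these balls with $\theta_i(x_i)=1$. Put

$$a(x):=\sum_i\theta_i(x)v_i+\Big(1-\sum_i\theta_i(x)\Big)(x-q).$$

If $\theta_i(x)>0$, then the monotonicity of $J$ gives $\langle x-q,Ja(x)\rangle\ge\theta_i(x)\langle x-q,Jv_i\rangle>0$. If all $\theta_i(x)$ vanish, then $a(x)=x-q$. Hence $\langle x-q,Ja(x)\rangle>0$ for all $x\ne q$. Define $Tq:=q$ and

$$Tx:=x-\min\Big\{1,\frac{\langle x-q,Ja(x)\rangle}{\|a(x)\|^2}\Big\}a(x)\qquad(x\ne q).$$

Then $0<\|x-Tx\|^2\le\langle x-q,J(x-Tx)\rangle$ for $x\ne q$, and $x_i-Tx_i=v_i$. The mapping $T$ is constant near $q$. It is continuous elsewhere because $J$ is norm-to-weak$^*$ continuous. □

## 3 Main results

Let $0<\alpha<1$, and let $\{\eta_n\}$ be a sequence in $[0,\infty)$. Suppose that $C$ is convex, $T:C\to C$, and $u\in C$. We study the iteration

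$$x_n:=b_n(\alpha)u+\sum_{j=1}^nw_j(\alpha)y_{n-j},\qquad y_n\in C,\quad\|y_n-Tx_n\|\le\eta_n\qquad(n\ge0).\tag{1}$$

By Lemma 2, each $x_n$ belongs to $C$. The iteration uses no projection, no duality mapping, and no knowledge of the size of the errors. We write

$$\bar\eta_N:=\Big(\frac1N\sum_{n=0}^{N-1}\eta_n^2\Big)^{1/2}.$$

We first establish the matrix inequalities behind (1), and then treat the classes of mappings in turn.

### 3.1 Key inequalities for fractional differences

Fix $N$ and put $\beta:=\alpha/2$. Let $D$ be the lower triangular $N\times N$ matrix defined by

$$(D\xi)_n:=\xi_n-\sum_{j=1}^nw_j(\beta)\xi_{n-j}.$$

It represents multiplication by $(1-z)^\beta$ modulo $z^N$. Thus $D^2$ represents $(1-z)^\alpha$, and $D^{-1}$ represents $(1-z)^{-\beta}$. Put

$$M:=D^{\mathsf T}D,\qquad U:=D^{\mathsf T}D^{-1},\qquad\text{so that }M=UD^2.$$

We call a real symmetric matrix *dominant* if its off-diagonal entries are nonpositive and its row sums are nonnegative.

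**Lemma 5** *The following assertions hold.*

(a) *The matrix $M$ is dominant.*

(b) *Suppose that $E$ is smooth, $T:C\to E$ is of type (P), $q\in\operatorname{Fix}(T)$, and $x_0,\dots,x_{N-1}\in C$. Put $\xi_n:=Tx_n-q$ and $v_n:=x_n-Tx_n$. Then $\sum_n\langle(Q\xi)_n,Jv_n\rangle\ge0$ for every dominant matrix $Q$.*

*Proof* (a) Write $w_k=w_k(\beta)$ and $b_k=b_k(\beta)$. For $i<j$, Lemma 2 gives

$$M_{ij}=-w_{j-i}+\sum_{k=1}^{N-1-j}w_kw_{j-i+k}\le0.$$

The matrix $D$ sends $(1,\dots,1)$ to $(b_0,\dots,b_{N-1})$. Hence the $i$th row sum of $M$ is $b_i-\sum_{k=1}^{N-1-i}w_kb_{i+k}\ge0$.

(b) The sum equals

$$\sum_i\Big(\sum_jQ_{ij}\Big)\langle\xi_i,Jv_i\rangle+\sum_{i<j}(-Q_{ij})\langle\xi_i-\xi_j,Jv_i-Jv_j\rangle.$$

Each term is nonnegative because $T$ is of type (P). □

The terms with $i<j$ are the ones that the cutter property alone does not control.

**Lemma 6** *The following assertions hold.*

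(a) *If $E$ is a Hilbert space and $0<\alpha<1$, then*

$$\langle Uv,v\rangle\ge\cos(\pi\alpha/2)\max\{\|v\|_2,\|U^{\mathsf T}v\|_2\}^2\quad\text{for all }v\in\ell_2^N(E).$$

(b) *If $E$ is a Banach space and $0<\alpha\le1/4$, then the norm of $U-I$ on $\ell_2^N(E)$ is at most $\frac12\alpha h_N(E)+35\alpha^2$.*

*Proof* (a) Let $\kappa_n:=b_n(1-\beta)$ for $n\ge0$ and $\kappa_n:=0$ for $n<0$. These are the coefficients of $(1-z)^{-\beta}$. They are square summable by Lemma 2, since $\beta<1/2$. Put $\zeta:=Dv$ and

$$v_n':=\sum_{j=0}^{N-1}\kappa_{n-j}\zeta_j,\qquad v_n'':=\sum_{j=0}^{N-1}\kappa_{j-n}\zeta_j\qquad(n\in\mathbb Z).$$

On $\{0,\dots,N-1\}$, we have $v'=v$ and $v''=U^{\mathsf T}v$. Moreover, $v_n'=0$ for $n<0$ and $v_n''=0$ for $n\ge N$. Hence $\langle Uv,v\rangle=\sum_{n\in\mathbb Z}\langle v_n',v_n''\rangle$.

In the complexification of $E$, the Fourier series of $v'$ and $v''$ are $k\hat\zeta$ and $\bar k\hat\zeta$, where $k(t):=(1-e^{it})^{-\beta}$ and $\hat\zeta(t):=\sum_j\zeta_je^{ijt}$. Since $|\arg k(t)^2|\le\pi\alpha/2$, Parseval's identity gives

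$$\langle Uv,v\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}(k^2)\|\hat\zeta\|^2\,dt\ge\cos(\pi\alpha/2)\cdot\frac1{2\pi}\int_0^{2\pi}|k|^2\|\hat\zeta\|^2\,dt.$$

The last mean value equals both $\sum_{n\in\mathbb Z}\|v_n'\|^2$ and $\sum_{n\in\mathbb Z}\|v_n''\|^2$. This proves (a).

(b) Put $k:=N-1-i$ and $l:=N-1-j$. By matrix multiplication, $U_{ij}$ is the coefficient of $z^kt^l$ in

$$F(z,t):=\frac{(1-z)^\beta(1-t)^{-\beta}}{1-zt}.$$

Differentiation shows that $(t\partial_t-z\partial_z+\beta)F=\beta(1-z)^{\beta-1}(1-t)^{-\beta-1}$. Therefore

$$U_{ij}=\frac{\beta\,b_k(\beta)\rho_l}{l-k+\beta},\qquad\text{where }\rho_l:=b_l(-\beta).$$

It follows that $U=\Gamma(I+\beta H_N+G)$. Here $\Gamma$ is diagonal with entries

$$b_k(\beta)\rho_k=\prod_{m=1}^k\Big(1-\frac{\beta^2}{m^2}\Big)\in[1-2\beta^2,1],$$

while $G$ has zero diagonal and

$$G_{ij}=\frac{\beta(\rho_l/\rho_k-1)}{l-k+\beta}-\frac{\beta^2}{(l-k)(l-k+\beta)}\qquad(i\ne j).$$

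Put $a:=k+\frac12$, $c:=l+\frac12$, and $\lambda:=|\log(c/a)|$. Since

$$\log\Big(1+\frac\beta m\Big)\le\frac\beta m\le\beta\log\frac{m+1/2}{m-1/2},$$

we have $|\rho_l/\rho_k-1|\le\beta\lambda e^{\beta\lambda}$. We also have

$$|l-k+\beta|\ge\tfrac12|l-k|=\tfrac12\max\{a,c\}(1-e^{-\lambda}),\qquad\frac\lambda{1-e^{-\lambda}}\le1+\lambda\le8e^{\lambda/8}.$$

As $\beta\le1/8$, these estimates give

$$|G_{ij}|\le16\beta^2\max\{a,c\}^{-3/4}\min\{a,c\}^{-1/4}+2\beta^2(l-k)^{-2}.$$

Summing over positive half-integers $c\neq a$ and comparing with integrals, we obtain

$$\sum_{c<a}a^{-3/4}c^{-3/4}+\sum_{c>a}a^{-1/4}c^{-5/4}\le8a^{-1/2}.$$

Apply Schur's test with the weights $c^{-1/2}$ to the first kernel, and Young's inequality to the second. This shows that $(|G_{ij}|)$ has norm at most $128\beta^2+7\beta^2$ on $\ell_2^N(\mathbb R)$. The same bound then holds for $G$ on $\ell_2^N(E)$. Hence $\|U-I\|\le\beta h_N(E)+137\beta^2$. □

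### 3.2 Mappings of type (P)

**Theorem 7** *Suppose that $C$ is a convex subset of a smooth Banach space $E$ and that $T:C\to C$ is of type (P). Suppose that $u\in C$, $q\in\operatorname{Fix}(T)$, and $\|u-q\|\le R$. Let $\{x_n\}$ be generated by (1). If $\tau:=\frac12\alpha h_N(E)+35\alpha^2<1$, then*

$$\Big(\frac1N\sum_{n=0}^{N-1}\|x_n-Tx_n\|^2\Big)^{1/2}\le\frac{1+\tau}{1-\tau}\big(\bar\eta_N+\sqrt2\,RN^{-\alpha}\big).$$

*Proof* Put $\xi_n:=Tx_n-q$, $v_n:=x_n-Tx_n$, and $e_n:=y_n-Tx_n$. Since $x_n-q=\xi_n+v_n$, subtracting $q$ from (1) gives

$$D^2\xi+v=f,\qquad\text{where }f_n:=b_n(\alpha)(u-q)+\sum_{j=1}^nw_j(\alpha)e_{n-j}.\tag{2}$$

By Lemma 2 and Young's inequality,

$$\frac{\|f\|_2}{\sqrt N}\le\bar\eta_N+R\Big(\frac1N\sum_{n=1}^Nn^{-2\alpha}\Big)^{1/2}.\tag{3}$$

From (2) we get $M\xi=U(f-v)$. Hence Lemma 5 yields

$$\sum_n\langle(Uv)_n,Jv_n\rangle\le\sum_n\langle(Uf)_n,Jv_n\rangle.\tag{4}$$

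The assumption $\tau<1$ forces $\alpha<1/4$. Thus $\|U-I\|\le\tau$ by Lemma 6(b), and (4) implies

$$(1-\tau)\|v\|_2^2\le(1+\tau)\|f\|_2\|v\|_2.$$

Finally, $\frac1N\sum_{n=1}^Nn^{-2\alpha}\le N^{-2\alpha}/(1-2\alpha)\le2N^{-2\alpha}$, so (3) completes the proof. □

**Theorem 8** *Suppose that $E$ is a smooth and uniformly convex Banach space. Then the following assertions hold.*

(a) *For every $\varepsilon>0$ there are $\alpha$ and $N$, depending only on $E$ and $\varepsilon$, such that every sequence as in Theorem 7 satisfies*

$$\Big(\frac1N\sum_{n=0}^{N-1}\|x_n-Tx_n\|^2\Big)^{1/2}\le(1+\varepsilon)\bar\eta_N+\varepsilon R.$$

(b) *If $E$ is infinite-dimensional and $0<\eta\le R$, then $\operatorname{res}(\mathcal P)=\eta$.*

*Proof* (a) Note that $h_N(E)\ge1$ for $N\ge2$, and put $\alpha_N:=(h_N(E)\log N)^{-1/2}$. By Lemma 3, we have $\alpha_N\to0$, $\alpha_Nh_N(E)\to0$, and $N^{-\alpha_N}\to0$. Apply Theorem 7 with $\alpha=\alpha_N$ and $N$ large.

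(b) Part (a) gives $\operatorname{res}(\mathcal P)\le\eta$. For the converse, fix a method and $N$, and always answer $y_n:=x_n$. By Riesz's lemma for the finite-dimensional span of the vectors $x_n-u$, there is $q$ with $\|q-u\|=R$ and $\|q-x_n\|\ge R$ for all $n<N$. Define $Tq:=q$ and

$$Tx:=x-\min\{\eta,\|x-q\|\}\frac{x-q}{\|x-q\|}\qquad(x\ne q).$$

Then $\|J(x-Tx)\|\le\eta$ and $\langle Tx-q,J(x-Tx)\rangle=\eta\|Tx-q\|$. Thus $J(x-Tx)$ is a subgradient of $\eta\|\cdot-q\|$ at $Tx$, and so $T$ is of type (P). For every $n<N$, we have $\|y_n-Tx_n\|=\|x_n-Tx_n\|=\eta$. □

**Remark 9** In a smooth UMD space, a single small $\alpha$ satisfies the assumption of Theorem 7 for all $N$, with $\tau$ bounded away from $1$. The mean square residual then tends to zero whenever $\eta_n\to0$, however slowly.

Our estimates concern averages, and hence the best iterate, rather than the last iterate. If $\eta_n\le\eta$ for all $n$, then the iterate with the smallest computed residual $\|x_n-y_n\|$ has a true residual within $2\eta$ of the best one.

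### 3.3 Firmly nonexpansive mappings

In a Hilbert space, every order $\alpha<1$ is admissible.

**Theorem 10** *Suppose that $C$ is a convex subset of a Hilbert space and that $T:C\to C$ is firmly nonexpansive. Suppose that $u\in C$, $q\in\operatorname{Fix}(T)$, and $\|u-q\|\le R$. Let $\{x_n\}$ be generated by (1) with $0<\alpha<1$. Then the following assertions hold for every $N\ge1$.*

(a) *We have*

$$\Big(\frac1N\sum_{n=0}^{N-1}\|x_n-Tx_n\|^2\Big)^{1/2}\le\frac1{\cos(\pi\alpha/2)}\bigg(\bar\eta_N+R\Big(\frac1N\sum_{n=1}^Nn^{-2\alpha}\Big)^{1/2}\bigg).$$

(b) *If $\eta_n\le\eta$ for all $n$, then*

$$\Big(\frac1N\sum_{n=N}^{2N-1}\|x_n-Tx_n\|^2\Big)^{1/2}\le\frac9{(1-\alpha)^3}\big(\eta+RN^{-\alpha}\big).$$

*Proof* We keep the notation of the proof of Theorem 7. Relations (2)–(4) hold for all $\alpha\in(0,1)$.

(a) By (4), we have $\langle Uv,v\rangle\le\|f\|_2\|U^{\mathsf T}v\|_2$. Lemma 6(a) then gives $\cos(\pi\alpha/2)\|v\|_2\le\|f\|_2$, and we apply (3).

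(b) We first work with the indices $0,\dots,N-1$. Put

$$m:=\max_{n<N}\|\xi_n\|,\qquad\mu:=\frac{N^{-\alpha}}{1-\alpha},\qquad\chi_n:=\frac{n+1}N,\qquad X:=\operatorname{diag}(\chi_n).$$

Since $T$ is nonexpansive,

$$\|\xi_n\|\le\|x_n-q\|\le b_n(\alpha)R+(1-b_n(\alpha))(m+\eta).$$

At an index where the maximum $m$ is attained, this gives $m\le R+\eta/b_n(\alpha)$. Hence, by Lemma 2,

$$\mu m\le(1-\alpha)^{-2}(\eta+RN^{-\alpha}).\tag{5}$$

We claim that $XMX+\mu X$ is dominant. By Lemma 5(a), it suffices to show that $(M\chi)_i\ge-\mu$ for each $i$. The vector $\phi:=D\chi$ has entries $\phi_n=N^{-1}\sum_{k=0}^nb_k(\beta)>0$, so $\phi_{i+k}-\phi_i\le k^{1-\beta}/((1-\beta)N)$. Therefore

$$(M\chi)_i=(D^{\mathsf T}\phi)_i\ge-\sum_{k=1}^{N-1-i}w_k(\beta)(\phi_{i+k}-\phi_i)\ge-\frac\beta{(1-\beta)N}\sum_{k=1}^Nk^{-\alpha}\ge-\mu.$$

This proves the claim. Lemma 5(b) now gives

$$\langle MX\xi,Xv\rangle\ge-\mu\langle\xi,Xv\rangle\ge-\mu m\sqrt N\,\|Xv\|_2.\tag{6}$$

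Multiplying (2) by $X$, we obtain $D^2X\xi+Xv=f'$, where

$$f_n':=\chi_nf_n+\frac1N\sum_{j=1}^njw_j(\alpha)\xi_{n-j}.$$

By Lemma 2, $\|f_n'\|\le\eta+RN^{-\alpha}+\mu m$. Since $MX\xi=U(f'-Xv)$, inequality (6) yields

$$\langle UXv,Xv\rangle\le\|f'\|_2\|U^{\mathsf T}Xv\|_2+\mu m\sqrt N\,\|Xv\|_2.$$

We apply Lemma 6(a), the inequality $\cos(\pi\alpha/2)\ge1-\alpha$, and (5) to get

$$\frac{\|Xv\|_2}{\sqrt N}\le\frac{\eta+RN^{-\alpha}+2\mu m}{1-\alpha}\le\frac3{(1-\alpha)^3}(\eta+RN^{-\alpha}).$$

Now replace $N$ by $2N$. Then $\chi_n\ge1/2$ for $N\le n<2N$, and (b) follows because $6\sqrt2<9$. □

**Remark 11** By (b), the best residual is of order $\eta$ after $O((R/\eta)^{1/\alpha})$ evaluations, for each fixed $\alpha<1$. The exponent is nearly optimal, since the best dimension-free rate without errors is of order $R/N$ [18].

The restriction $\alpha<1$ is essential. For $\alpha=1$, iteration (1) is the inexact Picard iteration $x_{n+1}=y_n$. Let $0<\eta<R$, and identify $\mathbb R^2$ with $\mathbb C$. Choose $t>0$ with $(1+t^2)^{-1/2}=1-\eta/R$. The mapping $Tx:=x/(1+it)$ is firmly nonexpansive. Take $u:=R$ and $y_n:=R\,Tx_n/|Tx_n|$. Then $|y_n-Tx_n|=\eta$, whereas $|x_n-Tx_n|=\sqrt{2R\eta-\eta^2}$ for every $n$.

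### 3.4 Cutter mappings of type (P)

Recall that $\ell_p$ is *finitely representable* in $E$ if, for every $m$ and $\varepsilon>0$, some subspace of $E$ is $(1+\varepsilon)$-isomorphic to $\ell_p^m$. By Dvoretzky's theorem [6], $\ell_2$ is finitely representable in every infinite-dimensional Banach space.

**Theorem 12** *Suppose that $E$ is a smooth Banach space, $1<p\le2$, and $0<\eta\le R$. Then the following assertions hold.*

(a) *If $\ell_p$ is finitely representable in $E$, then $\operatorname{res}(\mathcal C)\ge\frac16R^{1/p}\eta^{1-1/p}$. In particular, $\operatorname{res}(\mathcal C)\ge\frac16\sqrt{R\eta}$ whenever $E$ is infinite-dimensional.*

(b) *If $E$ is uniformly convex and $\|Jx-Jy\|\le L\|x-y\|^{p-1}$ for all unit vectors $x,y$, then $\operatorname{res}(\mathcal C)\le cR^{1/p}\eta^{1-1/p}$, where $c$ depends only on $L$ and $p$.*

(c) *If $E$ is an infinite-dimensional Hilbert space, then $\sqrt{R\eta}\le\operatorname{res}(\mathcal C)\le\sqrt{R\eta}+2\eta$.*

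*The lower bounds remain valid for the subclass of continuous mappings with exactly one fixed point.*

*Proof* By translation, we may assume that $u=0$. We write $\tilde v_n:=x_n-y_n$, and $j(v):=Jv/\|v\|$ for $v\ne0$.

(a) Fix a method and $N$. Put

$$r:=\tfrac16R^{1/p}\eta^{1-1/p},\qquad s:=\frac\eta{3R},\qquad t:=\frac{sR}{2r}=\Big(\frac\eta R\Big)^{1/p}.$$

Note that $(1+2t^p)^{1/p}\ge(1+2\eta/R)^{1/2}>1+\frac32s$. By finite representability, there are unit vectors $e$ and $z_i$, $1\le i\le2^{N+1}-1$, such that $\|e\pm t(z_i-z_k)\|\ge1+\frac32s$ for $i\ne k$. Put $q_i:=Rz_i$ and

$$\psi(h):=\tfrac12\big(\|re+sh\|+\|-re+sh\|\big).$$

The function $\psi$ is even and convex. Hence, for $x\in E$ and $i\ne k$,

$$\tfrac12\big(\psi(x-q_i)+\psi(x-q_k)\big)\ge\psi\big(\tfrac12(q_i-q_k)\big)\ge r\big(1+\tfrac32s\big).\tag{7}$$

We answer the queries while maintaining a set of candidates for the fixed point. Initially all the $q_i$ are candidates. A repeated query receives its previous answer. For a new query $x_n$, there are two cases.

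If $\|x_n\|>2R$, we answer with $\tilde v_n:=rx_n/\|x_n\|$ and put $v_n(q):=\tilde v_n$ for each candidate $q$. Then $\langle x_n-q,j(v_n(q))\rangle>R\ge\|v_n(q)\|$.

Suppose that $\|x_n\|\le2R$ and that there are $m$ candidates. By (7), all but at most one of them satisfy $\psi(x_n-q)\ge r(1+\frac32s)$. We can therefore choose $\tilde v_n\in\{re,-re\}$ so that

$$v_n(q):=\tilde v_n+s(x_n-q)$$

has norm at least $r(1+\frac32s)$ for at least $(m-1)/2$ candidates $q$. We keep only these candidates. For each of them, $\|v_n(q)-\tilde v_n\|\le3Rs=\eta$. The subgradient inequality for the norm and the bound $s\le1/3$ give

$$\langle x_n-q,j(v_n(q))\rangle\ge\frac{\|v_n(q)\|-r}s\ge\|v_n(q)\|.$$

After $N$ queries, some candidate $q$ remains. Lemma 4 provides a continuous cutter mapping $T$ of type (P) with $\operatorname{Fix}(T)=\{q\}$ and $x_n-Tx_n=v_n(q)$ for all $n<N$. All the answers are admissible for $T$, and all the residuals are at least $r$.

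(b) Put $\theta:=\max\{4\eta,(8LR)^{1/p}(2\eta)^{1-1/p}\}$. We use a shrinking projection method. Start with $C_0:=E$, and let $x_n$ be the metric projection of $0$ onto $C_n$. Stop if $\|\tilde v_n\|<\theta$. Otherwise, put

$$C_{n+1}:=\big\{z\in C_n:\langle x_n-z,j(\tilde v_n)\rangle\ge\tfrac12\|\tilde v_n\|\big\}.$$

Let $q$ be a fixed point with $\|q\|\le R$. Suppose that $q\in C_n$ and $\|\tilde v_n\|\ge\theta$. Then $\|x_n\|\le R$ and $v_n:=x_n-Tx_n\ne0$. The normalizations of $v_n$ and $\tilde v_n$ differ by at most $2\eta/\|\tilde v_n\|$. Hence the cutter inequality gives

$$\langle x_n-q,j(\tilde v_n)\rangle\ge\|\tilde v_n\|-\eta-2RL\Big(\frac{2\eta}{\|\tilde v_n\|}\Big)^{p-1}\ge\tfrac12\|\tilde v_n\|.$$

Thus $q\in C_{n+1}$.

Moreover, $\|x_n-x_{n+1}\|\ge\theta/2$ and $\frac12(x_n+x_{n+1})\in C_n$. By Lemma 1, $\|x_{n+1}\|^2-\|x_n\|^2\ge\frac12g_R(\theta/2)$. So the method stops within a number of steps depending only on $E$, $R$, and $\theta$. At that step, the residual is at most $\theta+\eta\le cR^{1/p}\eta^{1-1/p}$.

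(c) For the lower bound, answer each new query with a vector $\tilde v_n\perp x_n$ of norm $\sqrt{R\eta-\eta^2}$, and repeat the answer to a repeated query. After $N$ queries, choose $q$ of norm $R$ orthogonal to all $x_n$ and $\tilde v_n$. Then $v_n:=\tilde v_n-\eta q/R$ satisfies

$$\|v_n-\tilde v_n\|=\eta,\qquad\|v_n\|^2=R\eta=\langle x_n-q,v_n\rangle.$$

Lemma 4 gives the required mapping.

For the upper bound, let $C_0:=E$, let $x_n$ be the metric projection of $0$ onto $C_n$, and put

$$C_{n+1}:=\big\{z\in C_n:\langle x_n-z,\tilde v_n\rangle\ge\|\tilde v_n\|^2-R\eta-\eta^2\big\}.$$

Let $q$ be a fixed point with $\|q\|\le R$, and suppose that $q\in C_n$. Then $h:=x_n-q$ has norm at most $R$. The cutter inequality says that $\|x_n-Tx_n-h/2\|\le\|h\|/2$, so $\|\tilde v_n-h/2\|\le\|h\|/2+\eta$. Squaring this shows that $q\in C_{n+1}$.

It follows that $\sum_n\|x_{n+1}-x_n\|^2\le\sum_n(\|x_{n+1}\|^2-\|x_n\|^2)\le R^2$. Since $x_{n+1}\in C_{n+1}$, we also have $\|\tilde v_n\|\le\|x_n-x_{n+1}\|+\sqrt{R\eta+\eta^2}$. Therefore

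$$\min_{n<N}\|x_n-Tx_n\|\le RN^{-1/2}+\sqrt{R\eta}+2\eta.\qquad□$$

**Remark 13** Let $E$ be an infinite-dimensional $L_p$ space with $1<p<\infty$, and put $s:=\min\{p,2\}$. Then $\ell_s$ is finitely representable in $E$, and $J$ is Hölder continuous of order $s-1$ on the unit sphere [23]. Theorems 8 and 12 give

$$\operatorname{res}(\mathcal P)=\eta,\qquad\operatorname{res}(\mathcal C)\asymp R^{1/s}\eta^{1-1/s},$$

with constants depending only on $p$. Thus the passage from $\mathcal P$ to $\mathcal C$, which leaves the estimate for projection errors unchanged in [12, Theorem 14], changes the exponent for evaluation errors.

## 4 Consequences for maximal monotone operators

Suppose that $E$ is smooth and uniformly convex, $A\subset E\times E^*$ is maximal monotone, and $\lambda>0$. The resolvent $P_\lambda:=(I+\lambda J^{-1}A)^{-1}:E\to E$ is of type (P), and its fixed points are the zeros of $A$ (see [2]). Moreover, $\lambda^{-1}J(x-P_\lambda x)\in AP_\lambda x$ for every $x\in E$. Theorem 8(a) therefore gives the following result.

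**Corollary 14** *Suppose that $E$ is a smooth and uniformly convex Banach space and $\varepsilon>0$. Then there are $\alpha$ and $N$, depending only on $E$ and $\varepsilon$, with the following property. If $A$ is maximal monotone with a zero within distance $R$ of $u$, and if $\{x_n\}$ is generated by (1) with $C=E$, $T=P_\lambda$, and $\eta_n\le\eta$, then*

$$\min_{n<N}d(0,AP_\lambda x_n)\le\frac{(1+\varepsilon)\eta+\varepsilon R}\lambda.$$

In a Hilbert space, splitting methods for monotone operators lead to nonexpansive mappings $S$. Applying Theorem 10(a) to the firmly nonexpansive mapping $\frac12(I+S)$, we obtain the next result.

**Corollary 15** *Suppose that $E$ is a Hilbert space and that $S:E\to E$ is nonexpansive and has a fixed point. Let $u\in E$ and $0<\alpha<1$. Suppose that*

$$x_n=b_n(\alpha)u+\frac12\sum_{j=1}^nw_j(\alpha)(x_{n-j}+z_{n-j}),\qquad\|z_n-Sx_n\|\le\eta_n\qquad(n\ge0).$$

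*Then*

$$\limsup_N\Big(\frac1N\sum_{n=0}^{N-1}\|x_n-Sx_n\|^2\Big)^{1/2}\le\frac{\limsup_n\eta_n}{\cos(\pi\alpha/2)}.$$

## 5 Conclusions

Nonsummable evaluation errors separate mappings of type (P) from cutter mappings of type (P). In every infinite-dimensional, smooth, and uniformly convex Banach space, the guaranteed best residual for the first class can be brought arbitrarily close to the error level $\eta$. For the second class, no deterministic method can guarantee less than $\sqrt{R\eta}/6$ within a prescribed number of evaluations. We have not determined the corresponding quantities for types (Q) and (R) outside Hilbert spaces. We also do not know the best constant when a method must name a single output point; for mappings of type (P), the proof of Theorem 8 and Remark 9 place it between $1$ and $3$.
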